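# Asymptotic Normality of $K$-Nearest-Neighbor Resampling for Off-Policy Evaluation in Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giegrich, Oomen and Reisinger proved that $K$-nearest neighbor resampling (KNNR) consistently estimates the value of a feedback policy from $n$ sampled episodes. We determine the distribution of its error. The algorithm is left unchanged, so neighbors are drawn from all time steps of all episodes. For $\log n\ll K\ll n$ and bounded noisy rewards, the error equals an explicit bias plus a sum of $n$ independent terms, up to a remainder of relative order $(\log n/K)^{1/8}$. This holds uniformly over all dynamics, policies and separable metric spaces. The sum is always asymptotically normal if $K\gg\sqrt n$, and the exponent $1/2$ is sharp. Under a doubling condition, $K\gg\log n$ suffices. We recover consistency without equicontinuity and give a consistent standard error. For problems with densities we compute the exact asymptotic variance. For smooth problems with at most three state variables, the usual normal confidence interval is asymptotically valid, and KNNR is efficient when the action space is finite.

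## 1 Introduction

Off-policy evaluation (OPE) asks for the expected reward of a target policy when the data come from another policy. A point estimate is rarely enough. Before a controller is deployed, one needs to know how far the estimate may be from the truth.

This is delicate in stochastic control, where the target is a deterministic feedback rule and actions are continuous. The target actions are then never observed, and importance weights do not exist. Giegrich, Oomen and Reisinger [1] proposed KNNR for this setting. It builds synthetic trajectories by repeatedly drawing one of the $K$ observed transitions closest to the current state and target action. Their main theorem says that the mean squared error vanishes if $K\to\infty$, $K/n\to0$ and the number of trajectories grows. It gives neither a rate nor a limit law.

The obstacle to a sharper result is that KNNR pools all time steps. The outcome of a transition determines both the next search point and the location of another transition in the pool. The weight of an observation therefore depends on its own noise. We show that the weights can nevertheless be replaced by deterministic functions of the state-action pair, whatever the geometry of the problem.

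*Table 1: The closest asymptotic results.*

| Work | Estimator | Several steps | Pools dependent steps | Deterministic policy, continuous actions | Result |
|---|---|---|---|---|---|
| [4, 5, 6, 8] | Matching | No | No | No | Normal limit |
| [10] | Linear fitted Q | Yes | Yes | Only in a linear model | Normal limit |
| [11] | Doubly robust | Yes | No | Yes | Bias and variance, given nuisance rates |
| [1] | KNNR | Yes | Yes | Yes | Consistency |
| This paper | KNNR | Yes | Yes | Yes | Normal limit, variance, standard error |

**Contributions**

1. We prove a finite-sample expansion and a normal approximation for KNNR. The constants do not depend on the dynamics, the policies, the metric or the dimension (Theorem 1).
2. We deduce consistency under almost-everywhere continuity, with ties and history-dependent behavior allowed. We also justify a standard error (Theorem 2).
3. For problems with densities we find the exact variance in every dimension, and conditions under which the bias is negligible (Theorem 3).
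4. The main new tool shows that enlarging every neighborhood by a few points changes expected sums over paths only by a factor close to one (Lemma 3).

**Related Work** KNNR descends from the nearest neighbor bootstrap [2] and model-free Monte Carlo [3]. With a single step it is a matching estimator. Abadie and Imbens [4] proved asymptotic normality of matching after subtracting a conditional bias, and we center in the same way. Lin, Ding and Han [5] showed that matching weights estimate density ratios, and [6] gives quantitative normal approximations. One-step rates appear in [7, 8, 9]. In particular, Viel, Truquet and Yamane [8] obtain efficiency up to dimension three, and the end of our bias argument follows theirs. These papers treat independent observations with densities in Euclidean space.

For several steps, Hao et al. [10] prove normality of pooled fitted Q-evaluation in a linear model. Kallus and Uehara [11] treat deterministic policies by kernel smoothing, assuming convergence rates for estimated nuisance functions. Li and Jiang [12] bound the error of weighting estimators whose weights use no later stages of the data, a condition that KNNR violates.

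Several of our ingredients are known. The telescoping identity (9) is standard, see [12]. The covariance identity behind (11) comes from stability analysis [13, 14]. Tie-breaking by random labels follows [15], and Remark 1 uses the bias-aware intervals of [16].

## 2 Description of Algorithm

**Notation** We write $\|\cdot\|$ for the Euclidean norm of a finite array, $d_W$ for the 1-Wasserstein distance, and $a_n\ll b_n$ for $a_n/b_n\to0$. Balls $B(z,\rho)$ are closed. Constants $C$ depend only on the horizon $T$ and the reward bound $M$, except in the proof of Theorem 3, where they may depend on the problem.

**Setting** The state space $\mathcal X$ and action space $\mathcal U$ are separable metric spaces. The metric $d$ induces the product topology on $S=\mathcal X\times\mathcal U$. A Markov kernel $P(\cdot\mid z)$ gives the joint law of a reward in $[-M,M]$ and the next state.

We observe $n\ge2$ iid episodes with $T\ge1$ transitions each, and put $N=nT$. Transition $j=(i,t)$, $0\le t<T$, consists of $Z_j=(X_{i,t},U_{i,t})$, the reward $R_j$ and the next state $X_j'=X_{i,t+1}$. Given the history of the episode up to $Z_j$, the pair $(R_j,X'_j)$ has law $P(\cdot\mid Z_j)$. The behavior policy is otherwise arbitrary. Let $\mu$ be the average over $t$ of the laws of $Z_{1,t}$. Let $\mathcal E_i$ be the set of transitions of episode $i$, and let $F_j=\{(i,t')\in\mathcal E_i:t'\ge t\}$.

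The target policy consists of measurable maps $u_s:\mathcal X\to\mathcal U$, $s=0,\dots,T$, and starts from a known law $\nu_0$. Its state-action process is $Z^u_s=(X^u_s,u_s(X^u_s))$. Put $V_{T+1}=0$ and
$$Q_s(z)=\int\big(y+V_{s+1}(x')\big)P(dy,dx'\mid z),\qquad V_s(x)=Q_s(x,u_s(x)).$$
The value to be estimated is $m=\int V_0\,d\nu_0$. The residuals
$$\xi_{s,j}=R_j+V_{s+1}(X'_j)-Q_s(Z_j)$$
are bounded by $2M(T+1)$ and centered given the history up to $Z_j$. Let $\Sigma(z)$ be the covariance matrix of $(\xi_{s,j})_s$ given $Z_j=z$.

**$K$-Nearest Neighbors and Paths** Each transition carries an independent uniform label $\eta_j\in[0,1)$, regarded as part of its episode. A query $(z,\zeta)\in S\times[0,1)$ orders the transitions by $d(z,Z_j)$, with ties broken by $(\eta_j-\zeta)\bmod1$.

A *path* is a tuple $\gamma=(x_0,\zeta_0,j_0,\dots,\zeta_s,j_s)$ with arbitrary indices $j_r$. It determines $x_{r+1}=X'_{j_r}$ and $z_r=(x_r,u_r(x_r))$. For a set $A$ of transitions, let
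$$\mathrm{rk}^A_r=1+\big|\{k\notin A:\ k\text{ precedes }j_r\text{ for the query }(z_r,\zeta_r)\}\big|,\qquad \mathrm{rk}_r=\mathrm{rk}_r^\emptyset .$$
Let $\Lambda_s$ be the product measure on paths under which $x_0$ has law $\nu_0$, each $\zeta_r$ is uniform, and each value of each $j_r$ has mass $1/K$. It does not depend on the data. The *mass* of a set of paths always refers to $\Lambda_s$.

**$K$-Nearest Neighbor Resampling for OPE** In the absence of ties, the following is the algorithm of [1].

> **Algorithm KNNR.** Draw $\hat X_0\sim\nu_0$. For $s=0,\dots,T$, put $\hat Z_s=(\hat X_s,u_s(\hat X_s))$ and draw a uniform $\zeta_s$. Choose $J_s$ uniformly among the first $K$ transitions for the query $(\hat Z_s,\zeta_s)$, and put $\hat X_{s+1}=X'_{J_s}$. Output the average $\hat m$ of $\sum_sR_{J_s}$ over $l$ independent runs.

Given the data, the probability that $J_s=j$ is
$$w_{s,j}=\int 1\{j_s=j\}\prod_{r\le s}1\{\mathrm{rk}_r\le K\}\,d\Lambda_s .$$
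If a set $A\ni j$ is deleted from the data, the weight that $j$ would receive is
$$w^A_{s,j}=\int 1\{j_s=j\}\,1\{\mathrm{rk}^A_s\le K\}\prod_{r<s}1\{j_r\notin A,\ \mathrm{rk}^A_r\le K\}\,d\Lambda_s .\tag{1}$$

We add a standard error. Put $\hat V_{T+1}=0$. Let $\hat Q_s(z)$ be the mean of $R_k+\hat V_{s+1}(X'_k)$ over the first $K$ transitions for $(z,\zeta)$, averaged over $\zeta$, and let $\hat V_s(x)=\hat Q_s(x,u_s(x))$. Define
$$\hat\sigma_n^2=\sum_j\Big(\sum_sw_{s,j}\big(R_j+\hat V_{s+1}(X'_j)-\hat Q_s(Z_j)\big)\Big)^2 .\tag{2}$$

## 3 Asymptotic normality of $K$-nearest neighbor resampling

We first define the terms of the expansion. Put $w^\circ_{s,j}=w^{F_j}_{s,j}$. For $j\in\mathcal E_i$, let $\bar w_s(z)$ be the expectation of $w^{\mathcal E_i}_{s,j}$ over the other episodes when $Z_j=z$. Rotating all labels shows that this does not depend on $\eta_j$. Thus $K\bar w_s(z)$ is the probability that an extra point $z$ would be a $K$-nearest neighbor at step $s$ of a run on $n-1$ episodes. With $\mathbb E^*$ denoting expectation given the data, set
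$$B_n=\sum_s\mathbb E^*\big[Q_s(Z_{J_s})-Q_s(\hat Z_s)\big],\quad \Gamma_n=\sum_{s,j}(w_{s,j}-w^\circ_{s,j})\xi_{s,j},\quad L_n=\sum_{s,j}\bar w_s(Z_j)\xi_{s,j}.\tag{3}$$
The term $B_n$ is the bias from inexact matches. The term $\Gamma_n$ is the effect of a transition and its successors on its own weight. The term $L_n$ is a sum of $n$ iid centered variables. Define
$$\sigma_n^2=\operatorname{Var}L_n=N\int\bar w^\top\Sigma\bar w\,d\mu,\qquad v_n=N\sum_s\int\bar w_s^2\,d\mu,\qquad \lambda_n=\frac{\sup_{s,z}\bar w_s(z)}{\sqrt{v_n}} .$$
The number $1/v_n$ is an effective sample size, and $\lambda_n$ measures the largest influence of one observation.

**Assumption 1.** There is $\sigma_0>0$ with $\mathbb E[\operatorname{Var}(R\mid Z,X')\mid Z=z]\ge\sigma_0^2$ for all $z$, where $(R,X')\sim P(\cdot\mid Z)$.

In the model of [1], this says that the additive reward noise is not degenerate. Since $\bar w_s\ge0$, conditioning on $X'$ gives $\sigma_0^2v_n\le\sigma_n^2\le Cv_n$.

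**Theorem 1.** *There are $C,C_0$, depending only on $T$ and $M$, such that the following holds for every problem in the setting of Section 2.*

*(a) For all $1\le K\le N$, we have $|\Gamma_n|\le C/K$ and*
$$\mathbb E(\hat m-m-B_n)^2\le C(1/K+1/l).$$

*(b) If*
$$C_0\log n\le K\le n/C_0,\tag{4}$$
*then $v_n\ge1/(2N)$ and*
$$\mathbb E(\hat m-m-B_n-\Gamma_n-L_n)^2\le C\Big(\frac{\log n}{K}\Big)^{1/4}v_n+\frac Cl .$$

*(c) Under (4) and Assumption 1,*
$$d_W\Big(\frac{\hat m-m-B_n-\Gamma_n}{\sigma_n},\,\mathcal N(0,1)\Big)\le\frac C{\sigma_0}\Big[\Big(\frac{\log n}K\Big)^{1/8}+\lambda_n+\frac1{\sqrt{lv_n}}\Big].$$
*Here $\lambda_n\le C\sqrt n/K$. If $\mu(B(z,3\rho))\le\kappa\,\mu(B(z,\rho))$ for all $\rho>0$ and all $z$ of the form $(x,u_s(x))$, then $\lambda_n\le C\kappa/\sqrt K$.*

*In particular, if $\sqrt n\ll K\ll n\ll l$, then $(\hat m-m-B_n)/\sigma_n\Rightarrow\mathcal N(0,1)$, uniformly over all problems with given $T$, $M$ and $\sigma_0$.*

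No continuity or coverage is assumed. In the expansion, these properties are needed only to make $B_n$ small.

### 3.1 The resampling weights

The proof has three steps. We first bound the effect of deleting episodes in terms of slightly enlarged neighborhoods. We then show that this enlargement is harmless in expectation, which gives a law of large numbers for the weights. Write $\bar w$ for the array $(\bar w_s(Z_j))_{s,j}$.

**Proposition 1.** *Under (4), $\ \frac12\mathbb E\|w\|^2\le v_n\le2\,\mathbb E\|w\|^2$ and $\mathbb E\|w-\bar w\|^2\le C(\log n/K)^{1/4}v_n$.*

The third step shows that the contributions of different episodes to the remainder are nearly uncorrelated.

### 3.2 Consistency and standard errors

**Theorem 2.** *Fix a problem.*

*(a) Suppose that for each $s$, almost surely, $Z^u_s\in\operatorname{supp}\mu$, the map $z\mapsto P(\cdot\mid z)$ is weakly continuous at $Z^u_s$, and $u_s$ is continuous at $X^u_s$. If $1\ll K\ll n$ and $l\to\infty$, then $\mathbb E(\hat m-m)^2\to0$.*

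*(b) Suppose that $\operatorname{supp}\mu$ is compact and contains all points $(x,u_s(x))$, and that each $Q_s$ is continuous on it. Let Assumption 1 hold and $\log n\ll K\ll n$. Then $\operatorname{Var}B_n=o(\sigma_n^2)$. If $\lambda_n\to0$, then $\hat\sigma_n/\sigma_n\to1$ in probability. In particular, if $\sqrt n\ll K\ll n\ll l$, then $(\hat m-\mathbb E\hat m)/\hat\sigma_n\Rightarrow\mathcal N(0,1)$.*

Part (a) recovers the main theorem of [1]. Their continuous random maps give a weakly continuous kernel. Their coverage condition, as applied in their Lemma 1, keeps the target process in $\operatorname{supp}\mu$. Continuity of the target policy is not listed in their theorem, but their proof uses it, and Example 2 shows that it cannot simply be dropped.

**Remark 1.** If each $Q_s$ is $L$-Lipschitz with $L$ known, then $|B_n+\Gamma_n|$ is at most the observable quantity
$$\hat b_n=L\sum_s\mathbb E^*d(\hat Z_s,Z_{J_s})+2M(T+1)\sum_{s,j}|w_{s,j}-w^\circ_{s,j}| .$$
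Assume the conditions of Theorem 2(b), $\lambda_n\to0$ and $lv_n\to\infty$. Then $\hat m\pm(\hat b_n+z_{1-\alpha/2}\hat\sigma_n)$, with $z_{1-\alpha/2}$ the normal quantile, has asymptotic coverage at least $1-\alpha$ in any dimension.

### 3.3 Problems with densities

**Assumption 2.** We have $\mathcal X=[0,1]^{d_1}$ with $d_1\ge1$, and $d$ is Euclidean. Either $\mathcal U=[0,1]^{d_2}$ with $d_2\ge1$, or $\mathcal U\subset\mathbb R$ is finite. In the finite case we put $d_2=0$ and use counting measure on $\mathcal U$. Moreover:

1. The law $\nu_0$ has a bounded density. The kernel $P$ is weakly continuous, and the next state has a bounded density $p(x'\mid z)$ that is continuous in $z$.
2. The vector $(Z_{1,0},\dots,Z_{1,T-1},X_{1,T})$ has a bounded density, and $\mu$ has a continuous density $f>0$.
3. If $d_2\ge1$, each $u_s$ is Lipschitz with values in $(0,1)^{d_2}$. If $d_2=0$, each $u_s$ is continuous almost everywhere, and we put $\nabla u_s=0$.

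Let $D=d_1+d_2$ and $h=(K/N)^{1/D}$. Let $p_s$ be the density of $X^u_s$, and $c_k$ the volume of the unit ball in $\mathbb R^k$. Define
$$\sigma_*^2=\frac{c_{d_1}^2\,c_{D+d_1}}{c_{2d_1}\,c_D^{1+d_1/D}}\sum_{s,s'}\int_{\{u_s=u_{s'}\}}\frac{p_s(x)\,p_{s'}(x)\,\Sigma_{ss'}(x,u_s(x))}{f(x,u_s(x))^{d_1/D}\sqrt{\det(I+\nabla u_s^\top\nabla u_s)}}\,dx .\tag{5}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, $\log n\ll K\ll n$ and $l\gg Nh^{d_2}$.*

*(a) We have $Nh^{d_2}\operatorname{Var}\hat m\to\sigma_*^2>0$ and $(\hat m-\mathbb E\hat m)/\hat\sigma_n\Rightarrow\mathcal N(0,1)$.*

*(b) Suppose also that $f$ is Lipschitz and each $Q_s$ has a Lipschitz gradient in the continuous coordinates. Then*
$$\mathbb E(\hat m-m)^2=\frac{\sigma_*^2+o(1)}{Nh^{d_2}}+O(h^4).$$
*If in addition $d_1\le3$ and $K\ll n^{(4-d_1)/(4+d_2)}$, then $(\hat m-m)/\hat\sigma_n\Rightarrow\mathcal N(0,1)$.*

For $d_1\le3$, the choice $K\asymp n^{(4-d_1)/(4+d_2)}$ gives mean squared error $O(n^{-4/(4+d_2)})$. For scalar actions this is the rate $n^{-4/5}$ of [11], obtained here without nuisance estimates.

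**Remark 2.** For $d_2=0$, the proof shows that $L_n$ equals, up to $o_P(n^{-1/2})$, the average over episodes of
$$\varphi=\sum_{t,s}\frac{p_s(X_t)1\{U_t=u_s(X_t)\}}{Tf(Z_t)}\,\xi_{s,t}.$$
Perturb $P$ to $(1+\varepsilon g)P$, with $g$ bounded and centered given $z$. The score is $\sum_tg(Z_t,R_t,X_{t+1})$. The derivative of $m$ is $\sum_s\int p_s(x)\,\mathbb E[g\,\xi_s\mid Z=(x,u_s(x))]\,dx$, which is the covariance of this score with $\varphi$. Moreover, $\varphi$ is itself such a score, and it is orthogonal to the scores of the behavior policy. Hence $\varphi$ is the efficient influence function, and KNNR attains the efficiency bound under the last conditions of Theorem 3(b).

## 4 Examples

**Example 1 (the exponent $1/2$ is sharp).** Let $T=1$, let $\mathcal X$ be a single point, and let $\mathcal U=\{0,1\}$. Rewards are independent fair signs. The target plays $0$, and the behavior policy of the $n$th problem plays $0$ with probability $1/n$. Then $m=B_n=0$.

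Let $1\ll K\ll\sqrt n$ and $l\ge n$. The number of transitions with action $0$ tends to a Poisson(1) law. When it is below $K$, each of them has weight $1/K$. For any other transition, $Kw_{s,j}$ is a sum of at most $K$ consecutive spacings of the remaining labels. These transitions therefore contribute $O_P(n^{-1/2})$ to $\hat m$.

Thus $K\hat m/2$ converges in law to a Poisson sum of fair signs. By the convergence of types theorem, no affine normalization of $\hat m$ has a standard normal limit.

**Example 2 (a discontinuous policy).** Let $\mathcal X=\mathcal U=[0,1]$, $T=2$ and $R_t=X_{t+1}=U_t$. Let the initial state and the behavior actions be iid uniform. Take $u_0=1/2$, $u_1=1_{\{1/2\}}$ and $u_2=0$. Then $m=3/2$. Almost surely no observed state equals $1/2$, so $\hat m\to1/2$ whenever $K\ll n$.

**Example 3 (the order of the standard deviation).** The experiments in [1] suggest a standard deviation of order $n^{-1/2}$. Under Theorem 3, the exact order is $n^{-d_1/(2D)}K^{-d_2/(2D)}$, which is $n^{-1/2}$ only for finite action spaces.

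Their regulator experiment uses $d_1=2$, $d_2=1$, $K\asymp n^{1/4}$ and $l\asymp n$. With these parameters the order is $n^{-3/8}$, and $K$ lies in the range where Theorem 3(b) gives valid intervals. That experiment has unbounded states and is not itself covered by Assumption 2.

## 5 Proofs

We use three standard results [17, 18].

- *Efron–Stein inequality.* If $Y$ is a square integrable function of independent variables and $Y^e$ does not depend on the $e$th one, then $\operatorname{Var}Y\le\sum_e\mathbb E(Y-Y^e)^2$.
- *Bernstein's inequality.* If $Y$ is a sum of independent centered variables bounded by $c$, and $\operatorname{Var}Y=\sigma^2$, then $\mathbb P(|Y|>\sigma\sqrt{2x}+cx)\le2\exp(-x)$.
- *Normal approximation.* For the same $Y$, $d_W(Y/\sigma,\mathcal N(0,1))\le Cc/\sigma$.

Throughout, $\delta=\sqrt{\log n/K}$. Under (4), $\delta\le C_0^{-1/2}$, and we take $C_0$ as large as needed.

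### 5.1 Deleting episodes

For an integer $a\ge0$, let $I_a$ be the indicator that $\mathrm{rk}_r\le K+a$ for all $r\le s$. Put $w^{+a}_{s,j}=\int I_a1\{j_s=j\}\,d\Lambda_s$. For an integer $q\ge1$, define $w^{A,q}_{s,j}$ by replacing $1\{\mathrm{rk}^A_s\le K\}$ in (1) with the ramp
$$\frac1q\sum_{c=0}^{q-1}1\{\mathrm{rk}^A_s\le K+c\}.$$

Fix $q$ with $a=q+2T\le K$. For $j\in\mathcal E_i$, let $A_j$ be $F_j$ or $\mathcal E_i$. For episodes $i\ne e$, with sums over all $s$ and all $j\in\mathcal E_i$, define
$$\omega_i=\sum w^{+a}_{s,j},\qquad\theta_i=\sum(w^{+a}_{s,j}-w_{s,j}),\qquad\Delta_{ie}=\sum\big|w^{A_j,q}_{s,j}-w^{A_j\cup\mathcal E_e,q}_{s,j}\big| .$$

**Lemma 1.** *Almost surely:*

1. *$\sum_i\omega_i\le C$, $\ \omega_i\le C/K$ and $\sum_i\theta_i\le Ca/K$.*
2. *$\sum_s\sum_{j\in\mathcal E_i}|w^{A_j,q}_{s,j}-w_{s,j}|\le\theta_i+C\omega_i/K$.*
3. *$\sum_{i\ne e}\Delta_{ie}^2\le C\|\omega\|^2/q$ and $\sum_{i\ne e}\Delta_{ie}\Delta_{ei}\le C\|\theta\|\|\omega\|+C\|\omega\|^2/K$.*

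*Proof.* Call a path *admissible* if $I_a=1$. At each step, at most $K+a\le2K$ indices keep a path admissible. Each has mass $1/K$, and at most $a$ of them have rank above $K$. This gives item 1.

Deleting at most $2T$ transitions lowers a rank by at most $2T$. Hence the integrands of $w^{A_j,q}$ and $w^{A_j\cup\mathcal E_e,q}$ vanish off the admissible paths. In particular, $w^{A_j,q}_{s,j}\le w^{+a}_{s,j}$. Conversely, consider the paths with $I_0=1$ that end in $j$. Those that avoid $\mathcal E_i$ before step $s$ have integrand one in $w^{A_j,q}_{s,j}$, and the others have mass at most $\omega_i/K$. This gives item 2.

Say that episode $e$ is *present* at step $r$ if one of its transitions is among the first $K+a$ for the query $(z_r,\zeta_r)$. The admissible initial pieces $(x_0,\dots,j_{r-1},\zeta_r)$ with $e$ present have mass at most $K\omega_e$. If each such piece is allowed at most $b$ values of $j_r$, its admissible extensions therefore satisfy, in total,
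$$\text{mass}\le Cb\,\omega_e.\tag{6}$$
Call an admissible path *$e$-sensitive* at step $r$ if $j_r\in\mathcal E_e$, or if $e$ is present and $K<\mathrm{rk}_r\le K+2T$. By (6), these paths have mass at most $C\omega_e$.

Compare the two integrands in $\Delta_{ie}$. Their products over $r<s$ agree unless the path is $e$-sensitive before step $s$. Their ramps differ by at most $T/q$, and only if $\mathrm{rk}_s>K$ and $e$ is present at step $s$. Hence $\Delta_{ie}\le\alpha_{ie}+\beta_{ie}$, where
$$\alpha_{ie}=\frac Tq\sum_s\Lambda_s(\text{admissible},\ j_s\in\mathcal E_i,\ \mathrm{rk}_s>K,\ e\text{ present at }s),$$
$$\beta_{ie}=\sum_s\Lambda_s(\text{admissible},\ j_s\in\mathcal E_i,\ e\text{-sensitive before }s).$$
By (6) and the definition of $\theta_i$,
$$\alpha_{ie}\le\frac Cq\min(\theta_i,\omega_e),\qquad\beta_{ie}\le\frac{C\omega_e}K,\qquad\sum_i(\alpha_{ie}+\beta_{ie})\le C\omega_e .$$
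Thus $\max_i\Delta_{ie}\le C\omega_e/q$, which gives the first bound in item 3. For the second,
$$\sum_{i\ne e}\Delta_{ie}\Delta_{ei}\le2\sum_{i\ne e}\alpha_{ie}(\alpha_{ei}+\beta_{ei})+\sum_{i\ne e}\beta_{ie}^2\le C\sum_i\theta_i\omega_i+\frac CK\sum_e\omega_e^2 .\qquad\square$$

### 5.2 Enlarging neighborhoods and proof of Proposition 1

For a given data set, $\|w^{+a}\|$ can be much larger than $\|w\|$, because one transition may have rank $K+1$ for many queries. We show that this cannot happen in expectation. The first lemma is proved in Appendix A.

**Lemma 2.** *Let $H$ be a sum of $n'$ iid vectors in $\{0,\dots,T\}^b$. Let $k$ be a vector of positive integers with $2\sum_rk_r\le n'$. For each coordinate $r$ and each $x\ge1$,*
$$\mathbb P(H\le k,\ H_r=k_r)\le C\sqrt{x/k_r}\;\mathbb P(H\le k)+\exp(-x),$$
*where vectors are compared coordinatewise.*

**Lemma 3.** *Assume (4). Let $g(\gamma,\gamma')\in[0,1]$ depend on the data only through the episodes visited by $\gamma$ and $\gamma'$. Put*
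$$\Phi(a)=\mathbb E\iint g(\gamma,\gamma')I_a(\gamma)I_a(\gamma')\,d\Lambda_s\,d\Lambda_s .$$
*Then $\Phi(a)-\Phi(0)\le Ca\delta\,\Phi(0)+Cn^{-3}$ for $1\le a\le1/\delta$. The same holds for integrals over one path.*

*Proof.* Fix the paths and condition on the episodes they visit. This fixes $g$, the queries and the chosen transitions. There are $b\le2T+2$ ranks. Each is a constant in $[1,bT]$ plus a sum of counts from the unvisited episodes, and the count vectors of these episodes are iid in $\{0,\dots,T\}^b$.

Thus $I_a(\gamma)I_a(\gamma')=1\{H\le k\}$ with $K/2\le k_r\le2K$, and Lemma 2 applies by (4). Replacing $a$ by $a-1$ lowers this indicator by at most $\sum_r1\{H\le k,H_r=k_r\}$.

The total mass of all pairs of paths is at most $N^{2T+2}$. Taking $x=C\log n$ and integrating gives
$$\Phi(a)-\Phi(a-1)\le C\delta\,\Phi(a)+n^{-5}.$$
Hence $\Phi(a)\le(1-C\delta)^{-a}(\Phi(0)+an^{-5})$. Since $a\delta\le1$, the claim follows. The proof for one path is the same. $\square$

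**Lemma 4.** *Assume (4). Let $G\subset S$ depend only on a path and the episodes it visits. The paths for which*
$$\big|\,|\{j:Z_j\in G\}|-N\mu(G)\big|>C\delta\max\{K,N\mu(G)\}$$
*have expected mass at most $N^{-3}$. This remains true if one episode is omitted from the count.*

*Proof.* Fix the path and condition on the visited episodes. They and the omitted episode affect the count and its mean by at most $(T+2)T$. The remaining count has variance at most $TN\mu(G)$. Bernstein's inequality with $x=C\log n$ bounds the probability of the event by $N^{-T-4}$. The total mass of $\Lambda_s$ is at most $N^{T+1}$. $\square$

*Proof of Proposition 1.* Let $\tilde v=\mathbb E\|w\|^2$. Since $\sum_jw_{s,j}=1$, we have $\tilde v\ge1/N$. Apply Lemma 3 with $g=1\{j_s=j'_s\}$ and sum over $s$. For $a=q+2T\le1/\delta$, this gives
$$\mathbb E\|w^{+a}\|^2-\tilde v\le Cq\delta\tilde v .$$
Since $w^{+a}\ge w\ge0$, we have $\|w^{+a}-w\|^2\le\|w^{+a}\|^2-\|w\|^2$. Therefore
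$$\mathbb E\|\omega\|^2\le C\tilde v,\qquad\mathbb E\|\theta\|^2\le Cq\delta\tilde v .\tag{7}$$
Lemma 1.2 now yields
$$\mathbb E\sum_{s,j}(w^{A_j,q}_{s,j}-w_{s,j})^2\le Cq\delta\tilde v .\tag{8}$$

Let $W^q$ be the array $(w^{A_j,q}_{s,j})$ with $A_j=\mathcal E_i$. Let $\Pi$ replace each coordinate $(s,j)$ by its conditional expectation given the episode of $j$. This is an orthogonal projection in $L^2$, and $\Pi W^1=\bar w$. The conditional Efron–Stein inequality and Lemma 1.3 give
$$\mathbb E\|(1-\Pi)W^q\|^2\le\mathbb E\sum_{i\ne e}\Delta_{ie}^2\le C\tilde v/q .$$
Write
$$w-\bar w=(w-W^1)+(1-\Pi)(W^1-W^q)+(1-\Pi)W^q$$
and take $q=\lceil\delta^{-1/2}\rceil$. By (8),
$$\mathbb E\|w-\bar w\|^2\le C(q\delta+1/q)\tilde v\le C\sqrt\delta\,\tilde v .$$
Since $v_n=\mathbb E\|\bar w\|^2$, both claims follow when $C_0$ is large. $\square$

### 5.3 Proof of Theorem 1

Given the data, $\hat m$ has variance at most $C/l$. Insert $R_{J_s}=\xi_{s,J_s}+Q_s(Z_{J_s})-V_{s+1}(\hat X_{s+1})$ and sum over $s$. This gives
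$$\mathbb E^*\hat m-m=B_n+\sum_{s,j}w_{s,j}\xi_{s,j}=B_n+\Gamma_n+\sum_{s,j}w^\circ_{s,j}\xi_{s,j}.\tag{9}$$

Take $q=1$ and $A_j=F_j$. Lemma 1 gives
$$\sum_{s,j}|w_{s,j}-w^\circ_{s,j}|\le C/K,\tag{10}$$
and so $|\Gamma_n|\le C/K$. Lemma 1 needs $K>2T$. For $K\le2T$, both (10) and part (a) follow from boundedness, since $w^\circ\le w^{+T}$.

Let $c_s$ be either $0$ or $\bar w_s$, and put
$$\Xi_i=\sum_s\sum_{j\in\mathcal E_i}\big(w^\circ_{s,j}-c_s(Z_j)\big)\xi_{s,j}.$$
Define $\Xi_i^e$ in the same way, with $w^{F_j\cup\mathcal E_e}_{s,j}$ in place of $w^\circ_{s,j}$. Both weights are determined by the labels, the other episodes and the history of episode $i$ up to $Z_j$. Hence $\Xi_i$ and $\Xi_i^e$ are centered given all episodes other than $i$. Also, $\Xi^e_i$ does not depend on episode $e$.

It follows that $\Xi_i^e\Xi_e$, $\Xi_i\Xi_e^i$ and $\Xi_i^e\Xi_e^i$ all have mean zero. Therefore
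$$\mathbb E\,\Xi_i\Xi_e=\mathbb E(\Xi_i-\Xi_i^e)(\Xi_e-\Xi^i_e)\le C\,\mathbb E\,\Delta_{ie}\Delta_{ei}.$$
By Lemma 1.3,
$$\mathbb E\Big(\sum_i\Xi_i\Big)^2\le C\,\mathbb E\Big[\sum_{s,j}\big(w^\circ_{s,j}-c_s(Z_j)\big)^2+\|\theta\|\|\omega\|+\frac{\|\omega\|^2}K\Big].\tag{11}$$

*Part (a).* Take $c_s=0$. Since $w^\circ\le w^{+a}$ and $\theta\le\omega$, the right side of (11) is at most $C\,\mathbb E\|\omega\|^2\le C/K$. Combine this with (9) and (10).

*Part (b).* Take $c_s=\bar w_s$. By (7), (8) and Proposition 1, the right side of (11) is at most $C\sqrt\delta\,v_n$. By (9), $\sum_i\Xi_i=\mathbb E^*\hat m-m-B_n-\Gamma_n-L_n$. Finally, $v_n\ge\tilde v/2\ge1/(2N)$.

*Part (c).* Each episode contributes at most $C\lambda_n\sqrt{v_n}$ to $L_n$ in absolute value. Hence $d_W(L_n/\sigma_n,\mathcal N(0,1))\le C\lambda_n/\sigma_0$, and part (b) gives the displayed bound. Since $\bar w_s\le1/K$, we have $\lambda_n\le\sqrt{2N}/K$. Also $|\Gamma_n|/\sigma_n\le C\sqrt n/(\sigma_0K)$, which proves the final assertion of the theorem.

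It remains to treat the doubling condition. Fix $s$ and $z^*\in S$. If $\mu\{z^*\}\ge2K/N$, then $v_n\ge2K\bar w_s(z^*)^2$, as required.

Otherwise, for $z=(x,u_s(x))$, let $\rho(z)$ be the least radius with $\mu(B(z,\rho(z)))\ge2K/N$. If $d(z,z^*)\le\rho(z)$, then $\rho(z)>0$ and
$$B(z,\rho(z))\subset B(z^*,2\rho(z))\subset B(z,3\rho(z)).$$
The last ball has measure at most $\kappa^2\mu(B(z,\rho(z)/3))\le2\kappa^2K/N$. Let $A$ be the union of the middle balls over all such $z$. They are concentric, so $\mu(A)\le2\kappa^2K/N$.

Consider a run on $n-1$ episodes. Its path law is dominated by $I_T\Lambda_s$. By Lemma 4, the ball $B(\hat Z_s,\rho(\hat Z_s))$ contains at least $K$ transitions, except with probability $N^{-3}$. In that case, if $z^*$ would be a $K$-nearest neighbor, then $z^*$ lies in this ball, and so $Z_{J_s}\in A$. By Cauchy–Schwarz and (7),
$$K\bar w_s(z^*)\le\mathbb E\sum_jw^{+T}_{s,j}1\{Z_j\in A\}+N^{-3}\le C\sqrt{v_nN\mu(A)}+N^{-3}\le C\kappa\sqrt{Kv_n}.\qquad\square$$

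### 5.4 Proof of Theorem 2

*Part (a).* We first show by backward induction that $Q_s$ is almost surely continuous at $Z^u_s$. Suppose $V_{s+1}$ is almost surely continuous at $X^u_{s+1}$. Then its discontinuity set is almost surely null under $P(\cdot\mid Z^u_s)$. The portmanteau theorem gives continuity of $Q_s$ at $Z_s^u$, and hence of $V_s$ at $X^u_s$.

Next we show by forward induction that $\hat X_s\Rightarrow X^u_s$, where laws include the randomness of the data. This holds for $s=0$. If it holds for $s$, then $\hat Z_s\Rightarrow Z^u_s$.

Given $\varepsilon>0$, choose finitely many open $\varepsilon$-balls centered in $\operatorname{supp}\mu$ whose union contains $Z^u_s$ with probability above $1-\varepsilon$. Since $K\ll n$, each contains at least $K$ transitions with probability tending to one. Thus $\limsup\mathbb P(d(\hat Z_s,Z_{J_s})>2\varepsilon)\le\varepsilon$. It follows that $(\hat Z_s,Z_{J_s})\Rightarrow(Z^u_s,Z^u_s)$.

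For measurable $|g|\le1$, let $Pg(z)$ be the mean of $g$ at the next state. The products $w^\circ_{s,j}(g(X'_j)-Pg(Z_j))$ are centered, so (10) gives
$$|\mathbb Eg(\hat X_{s+1})-\mathbb E\,Pg(Z_{J_s})|\le C/K.\tag{12}$$
For continuous $g$, the second expectation tends to $\mathbb Eg(X^u_{s+1})$. This completes the induction.

Consequently $\mathbb E|Q_s(Z_{J_s})-Q_s(\hat Z_s)|\to0$. Since $B_n$ is bounded, $\mathbb EB_n^2\to0$. Now apply Theorem 1(a).

*Part (b), variance of $B_n$.* Fix $\varepsilon>0$. Cover $\operatorname{supp}\mu$ by finitely many small balls of positive measure. By uniform continuity, outside an event of exponentially small probability,
$$|Q_s(Z_k)-Q_s(z)|\le\varepsilon\quad\text{for all $s$, all $z\in\operatorname{supp}\mu$ and all $K$-nearest neighbors $k$ of $z$.}\tag{13}$$
Define $B_n'$ by truncating the differences in $B_n$ at $\pm\varepsilon$. Then $\mathbb E(B_n-B'_n)^2=o(1/n)=o(v_n)$.

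Deleting episode $e$ changes the path law only on $e$-sensitive paths, so it changes $B'_n$ by at most $C\varepsilon\omega_e$. By Efron–Stein and (7), $\operatorname{Var}B'_n\le C\varepsilon^2v_n$. Hence $\operatorname{Var}B_n=o(\sigma_n^2)$.

*Part (b), standard error.* Let $\mathcal Z$ be the list of the $(T+2)N$ points $Z_j$ and $(X'_j,u_s(X'_j))$. Fix one such point $z$ and a value of $\zeta$, and condition on the episode that determines $z$. The order defined by $(z,\zeta)$ on $S\times[0,1)$ has an initial segment $G$ of measure exactly $K/N$ under $\mu\otimes\mathrm{Leb}$.

By Bernstein's inequality, with probability at least $1-N^{-3}$, the number of transitions in $G$ is within $C\delta K$ of $K$, and their residuals $\xi_{s,k}$ sum to at most $C\delta K$ in absolute value. The transitions in $G$ and the first $K$ transitions form nested sets. Hence the mean $\bar\xi_s(z,\zeta)$ of the residuals of the first $K$ transitions is then at most $C\delta$ in absolute value. Therefore
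$$\mathbb E\max_{s,\,z\in\mathcal Z}\int|\bar\xi_s(z,\zeta)|\,d\zeta\le C\delta+CN^{-2}\to0 .$$

The error $\hat Q_s(z)-Q_s(z)$ is the average, over neighbors $k$ and over $\zeta$, of
$$\xi_{s,k}+\big(Q_s(Z_k)-Q_s(z)\big)+(\hat V_{s+1}-V_{s+1})(X'_k).$$
By (13) and backward induction, $\varepsilon_n=\max_{s,z\in\mathcal Z}|\hat Q_s(z)-Q_s(z)|\to0$ in probability.

Let $\tilde\sigma_n^2=\sum_j(\sum_s\bar w_s(Z_j)\xi_{s,j})^2$. It has mean $\sigma_n^2$ and variance at most $C\lambda_n^2v_n\sigma_n^2=o(\sigma_n^4)$. By (2), the triangle inequality and Proposition 1,
$$|\hat\sigma_n-\tilde\sigma_n|\le C\|w-\bar w\|+C\varepsilon_n\|w\|=o_P(\sigma_n).$$
Thus $\hat\sigma_n/\sigma_n\to1$. If $\sqrt n\ll K\ll n\ll l$, Theorem 1 and the variance bound for $B_n$ give $\mathbb E(\hat m-\mathbb E\hat m-L_n)^2=o(\sigma_n^2)$. This proves the last assertion. $\square$

### 5.5 Proof of Theorem 3

By backward induction and the portmanteau theorem, $Q_s$ and $\Sigma$ are continuous. Both parts of Theorem 2 therefore apply.

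Choose $C_1$ so that, for large $n$, every ball of radius $C_1h$ has $\mu$-measure at least $2K/N$. Call a path *short* if $d(Z_{j_r},z_r)\le C_1h$ for all $r\le s$. By Lemma 4, the paths with $I_T=1$ that are not short have expected mass $O(N^{-3})$.

Step $r\ge1$ is a *continuation* if $j_r$ directly follows $j_{r-1}$ in the same episode. A *collision* is a pair $(r,k)\ne(s,j_s)$ such that $r\le s$, the transition $k$ lies in the episode of $j_s$, and $d(Z_k,z_r)\le C_1h$. Let $\mathcal C$ be the set of short paths that either have a collision with $k\in F_{j_s}$, or have a collision and do not end in a continuation. The next lemma is proved in Appendix B.

**Lemma 5.**

1. *The short paths with $X'_{j_s}\in A$ have expected mass at most $C\,\mathrm{Leb}(A)$.*
2. *The paths in $\mathcal C$ that visit exactly $b$ episodes have expected mass at most $CK^{b-s-1}h^{d_1}$.*
3. *The short paths that end in a continuation have expected mass at most $Ch^{d_2}$.*

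*Step 1: the resampled state.* Let $\bar\nu_s$ be the law of $\hat X_s$ in a run on $n-1$ episodes. Then
$$\bar\nu_s(A)\le C\,\mathrm{Leb}(A)+CN^{-3},\qquad\|\bar\nu_s-p_s\|_{TV}\to0 .\tag{14}$$
Both claims are clear for $s=0$. For $s\ge1$, the first follows from Lemma 5.1. For the second, $Z_{J_{s-1}}\Rightarrow Z^u_{s-1}$ gives $\mathbb E\,p(x\mid Z_{J_{s-1}})\to p_s(x)$, and we apply Scheffé's lemma and (12).

*Step 2: the variance of $L_n$.* Put $\psi_s=Kh^{-d_1}\bar w_s$. Since $K/N=h^D$,
$$Nh^{d_2}\sigma_n^2=h^{-d_2}\int\psi^\top\Sigma\psi\,d\mu .\tag{15}$$
With $z_x=(x,u_s(x))$, define
$$A^t(z)=\{x:\mu(B(z_x,d(z,z_x)))\le(1+t)h^D\},\qquad\tilde\psi_s(z)=h^{-d_1}\int_{A^0(z)}p_s(x)\,dx .$$
Spheres are $\mu$-null. Lemma 4, applied to open and closed balls, gives
$$\bar\nu_s(A^{-C\delta}(z))-CN^{-3}\le K\bar w_s(z)\le\bar\nu_s(A^{C\delta}(z))+CN^{-3}.$$
These sets have diameter $O(h)$, so $\psi_s$ and $\tilde\psi_s$ are uniformly bounded by (14). For each $x$, the set $\{z:x\in A^t(z)\}$ has $\mu$-measure $(1+t)h^D$. By Fubini's theorem,
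$$h^{-d_2}\int|\psi_s-\tilde\psi_s|\,d\mu\le C\delta+C\|\bar\nu_s-p_s\|_{TV}+CN^{-2}\to0 .$$
We may therefore replace $\psi$ by $\tilde\psi$ in (15).

Suppose $d_2\ge1$. In the term $(s,s')$, substitute $z=(x,u_s(x)+hy)$. Since $u_s$ is Lipschitz, the integrand vanishes outside a bounded set of $y$. Almost every $x$ is an interior point, a Lebesgue point of $p_s$ and a point of differentiability of $u_s$. At such a point put $U=\nabla u_s(x)$ and $\rho=(c_Df(z_x))^{-1/D}$. Then $\tilde\psi_s(z)\to p_s(x)g(y)$, where completing the square gives
$$g(y)=\mathrm{Leb}\{x'\in\mathbb R^{d_1}:|x'|^2+|Ux'-y|^2\le\rho^2\}=\frac{c_{d_1}\big(\rho^2-y^\top(I+UU^\top)^{-1}y\big)_+^{d_1/2}}{\sqrt{\det(I+U^\top U)}} .$$
If $u_{s'}(x)\ne u_s(x)$, then $\tilde\psi_{s'}(z)=0$ for large $n$. Almost everywhere on $\{u_s=u_{s'}\}$ the two gradients agree, so there $\tilde\psi_{s'}(z)\to p_{s'}(x)g(y)$.

We have $\int_{\mathbb R^{d_2}}(1-|y|^2)_+^{d_1}dy=c_{D+d_1}/c_{2d_1}$ and $\det(I+UU^\top)=\det(I+U^\top U)$. Hence
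$$\int g^2\,dy=\frac{c_{d_1}^2c_{D+d_1}}{c_{2d_1}}\cdot\frac{\rho^{D+d_1}}{\sqrt{\det(I+U^\top U)}} .$$
By dominated convergence, (15) tends to the constant $\sigma_*^2$ in (5). If $d_2=0$, then $\tilde\psi_s(x,y)\to1\{y=u_s(x)\}p_s(x)/f(x,y)$ almost everywhere, which again gives (5).

The same computation with $\Sigma=I$ shows that $Nh^{d_2}v_n$ has a positive limit. Hence $\sigma_*^2>0$ by Assumption 1. Since $Nh^{d_2}=Kh^{-d_1}$, we get $\sigma_n^2\asymp v_n\asymp h^{d_1}/K$. Boundedness of $\psi_s$ gives $\lambda_n\to0$.

*Step 3: the term $\Gamma_n$.* The integrands of $w_{s,j}$ and $w^\circ_{s,j}$ vanish unless $I_T=1$. On a short path they can differ in only two ways.

- Some $j_r$ with $r<s$ lies in $F_{j_s}$. The path then lies in $\mathcal C$ and visits at most $s$ episodes. By Lemma 5.2, such paths have expected mass at most $Ch^{d_1}/K$.
- We have $I_T-I_0=1$, and some $k\in F_{j_s}$ precedes $j_r$ at a step $r\le s$. The path again lies in $\mathcal C$. By Lemma 3 with $g=1_{\mathcal C}$ and Lemma 5.2, such paths have expected mass at most $C\delta h^{d_1}+Cn^{-3}$.

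Thus $\mathbb E|\Gamma_n|\le C\delta h^{d_1}$. Since $|\Gamma_n|\le C/K$, we obtain $\mathbb E\Gamma_n^2\le C\delta h^{d_1}/K=o(\sigma_n^2)$. Together with Theorems 1(b) and 2(b), this gives
$$\mathbb E(\hat m-m-\mathbb EB_n-L_n)^2=o(\sigma_n^2).\tag{16}$$
Since $L_n/\sigma_n\Rightarrow\mathcal N(0,1)$ and $\hat\sigma_n/\sigma_n\to1$, part (a) follows.

*Step 4: the bias.* Assume the smoothness in part (b), and put $\chi=Q_s(Z_{j_s})-Q_s(z_s)$. Then $\mathbb EB_n=\sum_s\mathbb E\int I_0\chi\,d\Lambda_s$, and $|\chi|\le Ch$ on short paths.

Let $I^*$ be the integrand in (1) when $j=j_s$ and $A$ is the whole episode of $j_s$. A short path with $I^*\ne I_0$ has a collision, so it lies in $\mathcal C$ or ends in a continuation. By Lemma 5, the first kind has expected mass $O(h)$, and so does the second if $d_2\ge1$. If $d_2=0$ and $h$ is small, the second kind has $Z_{j_s}=z_s$, so $\chi=0$. Replacing $I_0$ by $I^*$ therefore costs $O(h^2)$.

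By independence of the episodes,
$$\mathbb E\int I^*\chi\,d\Lambda_s=h^{-D}\,\mathbb E\int_{B(\hat Z_s,\hat\rho)}\big(Q_s(z)-Q_s(\hat Z_s)\big)f(z)\,dz .$$
Here the run uses $n-1$ episodes, and $\hat\rho$ is the distance from $\hat Z_s$ to its $K$th neighbor. The event $\hat\rho>C_1h$ contributes $O(N^{-2})=O(h^2)$.

Suppose $\hat\rho\le C_1h$. If the ball does not meet the boundary of the cube, the linear Taylor term integrates to zero, and the normalized integral is $O(h^2)$. Otherwise it is $O(h)$. For small $h$, the latter case forces $\hat X_s$ to lie within $C_1h$ of the boundary of $\mathcal X$, which has probability $O(h)$ by (14). Hence $\mathbb EB_n=O(h^2)$.

Part (b) now follows from (16), since $h^2\ll\sigma_n$ exactly when $K\ll n^{(4-d_1)/(4+d_2)}$. $\square$

## 6 Conclusion

Up to an explicit bias, KNNR behaves like a sum of independent episode contributions, even though it pools dependent time steps. This gives a limit law, an exact variance and confidence intervals for the original algorithm.

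Several questions remain. Our constants are not optimized in the horizon, and we do not know whether the exponent $1/8$ is best possible. Unbounded rewards and limit laws for fixed $K$ are not covered. With more than three state variables, our intervals must allow for the bias as in Remark 1, and a bias correction would be useful there.

## Appendix A: Proof of Lemma 2

Take $r=1$. We may assume that a summand has positive first coordinate with positive probability.

Condition on the indices and values of the nonzero summands whose first coordinate is zero, and let $H'$ be their sum. We may assume $H'\le k$, since otherwise both probabilities vanish. There are then at most $\sum_{r\ge2}k_r$ such summands, so $n''\ge2k_1$ summands remain.

Each remaining summand is zero or has positive first coordinate. Thus $H$ has the conditional law of $H'+Y_1+\dots+Y_{N'}$. Here the $Y_i$ are iid with first coordinate in $[1,T]$, and $N'$ is an independent binomial variable with $n''$ trials.

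Condition also on the sequence $(Y_i)$. Let $\tau$ be the largest integer with $H'+Y_1+\dots+Y_\tau\le k$. Then $\tau\le k_1\le n''/2$ and $\{H\le k\}=\{N'\le\tau\}$. The event $\{H\le k,H_1=k_1\}$ forces $N'=\tau$ and $\tau\ge k_1/T$. With $\pi_i=\mathbb P(N'=i)$, it therefore suffices to prove
$$\pi_\tau\le C\sqrt{x/\tau}\;\mathbb P(N'\le\tau)+\exp(-x)\qquad\text{for }1\le\tau\le n''/2 .$$

This is trivial if $\tau<16x$ or $\pi_\tau<\exp(-x)$. Otherwise put $a=\lceil\sqrt{\tau x}\rceil$, so that $a\le2\sqrt{\tau x}\le\tau/2$. The success probability cancels in the ratio
$$\frac{\pi_{\tau-a}\pi_{\tau+a}}{\pi_\tau^2}=\prod_{i=1}^a\Big(1-\frac a{\tau+i}\Big)\Big(1-\frac a{n''-\tau+i}\Big)\ge\Big(1-\frac a\tau\Big)^{2a}\ge\exp(-16x).$$
Since $\pi_{\tau+a}\le1$ and $\pi_\tau\ge\exp(-x)$, we get $\pi_{\tau-a}\ge\exp(-17x)\pi_\tau$.

The binomial law is log-concave, so $\pi_{\tau-i}\ge\exp(-17xi/a)\pi_\tau$ for $0\le i\le a$. There are at least $\sqrt{\tau/x}$ integers $i$ in $[0,a/x]$. Summing over them gives $\mathbb P(N'\le\tau)\ge\exp(-17)\sqrt{\tau/x}\,\pi_\tau$. $\square$

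## Appendix B: Proof of Lemma 5

Fix indices $j_0,\dots,j_s$ that visit $b$ episodes. There are at most $Cn^b$ such tuples, each of mass $K^{-s-1}$. The initial state $x_0$ and the states and actions of these episodes have a bounded joint density on a bounded set. It therefore suffices to bound volumes.

Form a graph whose vertices are $x_0$ and the state variables of these episodes. For each $r\le s$, join the variable $x_r$ to the state of $j_r$. This edge is a loop exactly when step $r$ is a continuation. Let $\varrho$ be the number of edges in a spanning forest.

On a short path, the endpoints of each edge are within $C_1h$ of each other. The states therefore range over a set of volume at most $Ch^{d_1\varrho}$. Given the states, the action of each distinct transition on the path is confined to a set of measure at most $Ch^{d_2}$.

Add the edges in the order of the steps. A first visit to an episode attaches a vertex not touched before, so $\varrho\ge b$. There are also at least $b$ distinct transitions. The short paths visiting $b$ episodes thus have expected mass at most
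$$Cn^bK^{-s-1}h^{Db}\le CK^{b-s-1}\le C .$$

For item 1, take $X'_{j_s}$ as the root of its component. Confining it to $A$ gives an extra factor $\mathrm{Leb}(A)$. For item 3, a continuation implies at least $b+1$ distinct transitions, which gives an extra factor $h^{d_2}$.

For item 2, fix a collision $(r,k)$ that places the path in $\mathcal C$. There are at most $C$ choices. Add an edge from $x_r$ to the state of $k$. It suffices to show that now $\varrho\ge b+1$.

Suppose first that some step is neither a first visit nor a continuation, and let $r'$ be the earliest one. Before $r'$, the path consists of runs of consecutive transitions in distinct episodes. The vertex $x_{r'}$ is the end of the current run, so no earlier edge touches it. The edge of step $r'$ is not a loop, so it increases $\varrho$. The $b$ first visits also increase $\varrho$, and the claim follows.

Otherwise, the whole path consists of runs in distinct episodes. Its edges other than loops are then pairwise disjoint. Each joins $x_0$, or the end of one run, to the start of the next run. Since $k$ lies in the episode of the last run, the added edge increases $\varrho$ unless $k=j_r$. In that case $r<s$, so $k$ comes before $j_s$ in the last run. Then $k\notin F_{j_s}$ and the path ends in a continuation, contrary to the choice of $(r,k)$. $\square$
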